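\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\sG}{\mathsf{G}}

\begin{document}
\title[Extended states for the Watts--Strogatz graph]{Extended states for the Watts--Strogatz random graph in the critical regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

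\begin{abstract}
The Watts--Strogatz random graph is built from a ring lattice of degree $K$ on $n$ vertices by rewiring every edge with probability $p$. We study its adjacency matrix in the critical regime, where $pK$ stays between two positive constants while $K$ and $n/K$ are large. An i.i.d.\ diagonal potential with any fixed law of finite variance may be added. We show that there are extended states in every bounded energy window. Outside a set of energies of small Lebesgue measure, the local density of states is bounded below at all but a small fraction of the vertices, down to the optimal scale $1/n$. Consequently, with probability close to one, any fixed interval carries a positive proportion of eigenvectors that are spread over a positive proportion of the vertices. The degree must be large in terms of the other parameters, but it need not grow with $n$, and for such a fixed degree the local limit of the graph has absolutely continuous spectrum. Neither a large value of $pK$ nor a weak potential is required. The proof turns the eigenvalue equation into a discrete Cauchy--Riemann equation on $\Z^2$, where an intersection number prevents the Green function from being summable.
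\end{abstract}

\maketitle

\section{Introduction and main results}

Small-world networks combine two features: the neighbors of a vertex tend to be adjacent to each other, and typical distances are short. Watts and Strogatz \cite{WS} obtained both by starting from a ring lattice of degree $K$ and rewiring each edge with probability $p$.

For the eigenvectors of the adjacency matrix, rewiring has two opposite effects. It creates disorder, which tends to localize waves on a ring. It also opens shortcuts through which they can escape. This competition has been studied numerically, with and without a random diagonal potential. Zhu and Xiong \cite{ZX} report a localization--delocalization transition, Mishra, Bandyopadhyay and Jalan \cite{MBJ} find multifractal eigenvectors, and Mishra, Raghav and Jalan \cite{MRJ} follow the spacing statistics as the disorder increases. See also \cite{GM}.

On the rigorous side, Meunier and O'Rourke \cite{MO} prove that the rescaled eigenvalue distribution converges to the semicircle law when $pK\to\infty$ and $K/n\to0$. They leave open the \emph{critical regime}, in which $K\to\infty$, $K/n\to0$ and $pK\to C\in(0,\infty)$. There a typical vertex is touched by a bounded number of rewirings, so the graph is close neither to the ring nor to a mean-field model.

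\subsection{Our contribution}
We prove that, in the critical regime, extended states occur in every bounded energy window and for every value of $C$. This remains true after adding an i.i.d.\ potential of finite variance, however strong, provided that $K$ is large enough. The estimate holds on the finite graph at spectral scale $1/n$, so it produces eigenvectors that occupy a linear number of vertices. The randomness may be purely discrete, and in particular the result covers the adjacency matrix itself.

A large degree is not the reason by itself. If the ring is replaced by disjoint cliques of size $K+1$, the unrewired adjacency matrix differs from $-1$ by a matrix of rank $o(n)$. For small $C$ the rewirings form finite clusters, and the limiting eigenvalue distribution is then purely atomic. What matters is a planar structure hidden in the ring lattice. It forces couplings of average size at least $r^{-2}$ between points at planar distance $r$. These couplings are not summable, and any positive density of shortcuts turns them into extended states.

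\subsection{Definition of the model}
We use the same version of the graph as \cite{MO}.

\begin{defi}\label{def:ws}
Let $K=2k<n$ and $p\in[0,1]$. The ring lattice joins each $i\in\Z_n$ to $i\pm1,\dots,i\pm k$. Go through the \emph{slots} $(i,s)$, with $1\le i\le n$ and $1\le s\le k$, in lexicographic order. Independently with probability $p$, replace the edge $\{i,i+s\}$ by $\{i,t\}$, where $t\ne i$ is uniform among the vertices not currently adjacent to $i$. (If there is none, do nothing.) The result is $WS_n(K,p)$. We call $i$ the \emph{pivot}, $i+s$ the \emph{old end} and $t$ the \emph{new end} of the rewiring.
\end{defi}

Let $A$ be the adjacency matrix of $WS_n(K,p)$. Throughout the paper we fix a law on $\R$ with finite variance, let $(V_i)$ be i.i.d.\ with this law and independent of $A$, and set
\[
H=A+\diag(V_1,\dots,V_n),\qquad G(z)=(H-z)^{-1}.
\]
The choice $V=0$ is allowed. All constants may depend on the law of $V$.

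\subsection{Main results}

\begin{thm}\label{thm:main}
Let $C_0,L\ge1$ and $\eps\in(0,1/2)$. There are $\delta>0$ and $N\ge1$ with the following property. Assume that
\begin{equation}\label{eq:regime}
K\ge N,\qquad n\ge NK,\qquad C_0^{-1}\le pK\le C_0 .
\end{equation}
Let $\mathcal B$ be the set of $E\in[-L,L]$ such that, for some $\eta\in[N/n,1]$,
\[
\big|\{i:\ \im G_{ii}(E+\ii\eta)<\delta\}\big|>\eps n .
\]
Then $\EE\Leb(\mathcal B)\le\eps$.
\end{thm}

The scale is optimal up to the constant $N$, since for $\eta=o(1/n)$ the average of $\im G_{ii}(E+\ii\eta)$ over $i$ tends to zero for most $E$. Reaching this scale has the following consequence for eigenvectors.

\begin{thm}\label{thm:vectors}
Let $C_0,L\ge1$ and $\eps\in(0,1/2)$. There are $\beta>0$ and $N\ge1$ such that, under \eqref{eq:regime}, the following holds with probability at least $1-\eps$. For every orthonormal eigenbasis of $H$ and every interval $I\subset[-L,L]$ of length $\eps$, at least $\beta n$ basis vectors $\psi$ have their eigenvalue in $I$ and satisfy
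\[
\big|\{i:\ |\psi(i)|\ge\beta/\sqrt n\}\big|\ge\beta n .
\]
\end{thm}

For fixed $K$ and $p$, Alimohammadi, Isik and Saberi \cite{AIS} identified the local limit of the graph, which we denote by $F(K,p)$ as in \cite{MO}.

\begin{cor}\label{cor:limits}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $K_n\to\infty$, $K_n/n\to0$ and $p_nK_n\to C\in(0,\infty)$. For every weak limit point of the expected empirical spectral distribution of $H$, the absolutely continuous part has a positive density almost everywhere on $\R$.
\item Let $C_0,L\ge1$ and $\eps>0$. There are $\delta>0$ and $K_0$ such that the following holds if $K\ge K_0$ and $C_0^{-1}\le pK\le C_0$. Let $\varrho$ be the density of the absolutely continuous part of the spectral measure, at the root, of the adjacency operator of $F(K,p)$. Then
\[
\EE\Leb\{E\in[-L,L]:\ \varrho(E)<\delta\}\le\eps .
\]
\end{enumerate}
\end{cor}

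\subsection{Discussion and conjectures}
The proof uses compactness and gives no explicit value of $N$. We do not address the uniqueness of the limit in Corollary~\ref{cor:limits}(i), which is conjectured in \cite{MO}.

The exceptional set in Theorem~\ref{thm:main} is small for Lebesgue measure. We do not show that it contains few eigenvalues, and Theorem~\ref{thm:vectors} gives a positive proportion of extended eigenvectors rather than almost all of them. We expect the stronger statement to be true.

\begin{conj}
In the setting of Corollary~\ref{cor:limits}(i), every limit point is absolutely continuous, and the proportion of eigenvectors with fewer than $\beta n$ coordinates above $\beta/\sqrt n$ tends to zero in probability as $n\to\infty$ and then $\beta\to0$.
\end{conj}

\subsection{Related work}
Absolutely continuous spectrum on regular trees at weak disorder is due to Klein \cite{Klein}. Arras and Bordenave \cite{AB} prove it for Poisson Galton--Watson trees of large mean degree. Branching alone does not suffice: Becker and Oltman \cite{BO} show that slightly supercritical percolation on a regular tree has none. On finite sparse graphs, Bourgade, Cipolloni, Henheik, Huang and Knowles \cite{BCHHK} obtain energy-averaged local laws and delocalization at the optimal scale for Erd\H{o}s--R\'enyi graphs of diverging mean degree, and \cite{OAI} proves bulk universality for random regular graphs with a weak potential. In these delocalization results the diagonal Green function is close to a deterministic value. No such approximation is available in our regime.

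Our strategy is to show that real solutions of the cavity equations are unstable. This idea goes back to Abou-Chacra, Anderson and Thouless \cite{AAT}. That an $\ell^1$ divergence, rather than an $\ell^2$ one, is enough for instability is the principle of resonant delocalization of Aizenman and Warzel \cite{AW}, proved there on regular trees for potentials with a regular density. To treat discrete randomness we use Li's theorem on the Fourier decay of stationary measures \cite{Li}. We take the idea of applying it to a real Green function from Bordiga, Cipolloni and Salvi \cite{BCS}, who show that the \emph{averaged} spectral measure of a supercritical Galton--Watson tree has an absolutely continuous part. Trading Cauchy variables for complex potentials is Lloyd's device \cite{Lloyd}.

Discrete Cauchy--Riemann equations are classical \cite{Mercat}. In the physics literature, couplings of size $r^{-d}$ in dimension $d$ are known to be marginal for localization \cite{Levitov,AAE}, and Stockman, Faleev and Bergman \cite{SFB} argue that the eigenmodes of a related sign-changing conductivity equation cannot all be localized. Lemma~\ref{lem:control} below is a unique continuation statement for a random planar medium. Such statements are central in the work of Ding and Smart \cite{DS}, although ours is qualitative and much simpler.

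\subsection{Overview of the paper}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} deduces Theorem~\ref{thm:main} from two propositions, which are proved in Sections~\ref{sec:compact} and~\ref{sec:zeroone}. The planar estimate needed for the second one is established in Section~\ref{sec:planar}. Section~\ref{sec:conseq} proves Theorem~\ref{thm:vectors} and Corollary~\ref{cor:limits}. Appendix~\ref{app:tools} states two results from the literature, and Appendix~\ref{app:apriori} proves a priori bounds on the resolvent.

\section{Notation}\label{sec:notation}

We write $D$ for the adjacency matrix of the ring lattice, $\one_u$ for the coordinate vector at $u$, and $J_{uv}=\one_u\one_v^T+\one_v\one_u^T$. The upper half-plane is $\Cp$. A sequence of random variables is $O_P(a)$ if its ratio to $a$ is tight, and $o_P(a)$ if this ratio tends to zero in probability. For a measure $\nu$ we write $\nu(\varphi)=\int\varphi\,d\nu$. The abbreviation l.s.c.\ stands for lower semicontinuous.

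The group $\mathrm{PSL}_2(\R)$ acts on the circle $\hat\R=\R\cup\{\infty\}$ by M\"obius maps, and $\|M\|$ is the operator norm. The standard Cauchy law $\hh$ is the rotation invariant probability measure on $\hat\R$. We set $S_r(x)=1/(r-x)$ and
\[
M^\#(x)=\frac{M'(x)(1+x^2)}{1+M(x)^2}=|M\xi|^{-2},
\]
where $\xi$ is a unit vector proportional to $(x,1)$. The singular value decomposition gives
\begin{equation}\label{eq:resonance}
\hh\{x:\ M^\#(x)\ge1/2\}\ge\frac1{2\|M\|}.
\end{equation}
For a measure $\kappa$ on the group, $\kappa*\nu=\int M_*\nu\,d\kappa(M)$.

Points of $\Z^2$ are called \emph{sites}, and distances between them are taken in the maximum norm. A \emph{box} is a square of sites. A \emph{face} is a unit square, identified with its center. The faces of a box are those whose four corners belong to it.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Planar coordinates}
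Let $\mathbf u=(-1,1)$ and $\mathbf v=(1,1)$. For a function $\phi$ on faces and a site $x$, set
\[
\partial_1\phi(x)=\phi(x-\mathbf u/2)-\phi(x+\mathbf u/2),\qquad
\partial_2\phi(x)=\phi(x-\mathbf v/2)-\phi(x+\mathbf v/2).
\]
Given $o\in\Z_n$, define $\iota(a,b)=o+ak+b(k+1)$. This map is injective on a fixed box $\Lambda$ when $k$ and $n/k$ are large, and we then identify $\Lambda$ with its image. A step $\mathbf u$ in the plane is a step $+1$ on the ring. The corners of a face have the form $v,v+k,v+k+1,v+2k+1$, and
\[
(D+1)(\one_{v+k+1}-\one_{v+k})=\one_{v+2k+1}-\one_v .
\]
Hence every $\phi$ supported on the faces of $\Lambda$ satisfies
\begin{equation}\label{eq:CR}
(D+1)\partial_1\phi=\partial_2\phi .
\end{equation}
With $w_x=E+1-V_x$, the equation $(D+V-E)\partial_1\phi=0$ becomes the discrete Cauchy--Riemann equation $\partial_2\phi=w\,\partial_1\phi$.

Let $\mathcal N$ be the set of energies that are, with positive probability, an eigenvalue of $B+\diag(V_1,\dots,V_d)$ for some $d$ and some symmetric matrix $B$ with entries in $\{0,1\}$. This set is countable.

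\subsection{Consistent pairs}
We now describe what a box sees in the limit. Fix $c>0$ and $E\in\R$. An \emph{environment} assigns to each site, independently, a potential $V_x$ and three Poisson$(c)$ numbers of \emph{ports}, these four variables being independent. The three kinds of ports are called P, O and N. They stand for the rewirings having that site as pivot, old end or new end.

Each port $e$ has an \emph{anchor} $x_e$, the near endpoint of its new edge. For a P-port or an N-port this is the site itself. For an O-port it is the pivot, which is a new point outside $\Lambda$, one for each such port. Let $F$ be the union of $\Lambda$ and the anchors, and define the vector on $F$
\begin{equation}\label{eq:source}
\alpha(\phi)=\partial_2\phi-w\,\partial_1\phi-\sum_{x\in\Lambda}\partial_1\phi(x)\sum_{\text{O-ports $e$ at }x}\one_{x_e}.
\end{equation}

A \emph{message} is a pair $(\Gamma,\Theta)\in\overline{\Cp}\times[0,\infty]$, where $\overline{\Cp}=\Cp\cup\R$. Here $\Gamma$ represents a diagonal resolvent entry, and $\Theta$ its imaginary part after magnification. Messages have type $0$ or $1$. An N-port receives type $1$ and emits type $0$. The other ports receive type $0$ and emit type $1$.

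\begin{defi}\label{def:consistent}
Let $\nu_0,\nu_1$ be laws of messages under which $\Gamma$ is real on $\{\Theta<\infty\}$. The pair is \emph{consistent at $(c,E)$} if, for every box $\Lambda$, some probability space carries an environment in $\Lambda$, a complex symmetric matrix $g$ indexed by $F$, received messages $(\Gamma_e,\Theta_e)$ and numbers $\theta_e\in[0,\infty]$ such that the following hold.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} The N-ports are independent of the triple formed by $g$, $V$ and the other ports. Given $g$ and the environment, the received messages are independent, and those of type $a$ have law $\nu_a$.
\item\label{C2} Let $\Sigma$ be the diagonal matrix with $\Sigma_x=\sum_{e:x_e=x}\Gamma_e$, and let $\Sigma^{(e)}$ be the same matrix without the term $\Gamma_e$. The matrices
\[
\sG=(1-g\Sigma)^{-1}g,\qquad \sG^{(e)}=(1-g\Sigma^{(e)})^{-1}g
\]
exist, and $\im\sG\ge0$. If $e$ is of kind N or P, then $\sG^{(e)}(x_e,x_e+d\mathbf u)\ne0$ for every integer $d\ge0$ with $x_e+d\mathbf u\in\Lambda$.
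\item\label{C3} Let $\gamma_e=\sG^{(e)}(x_e,x_e)$. For each site, each kind of port emitting type $a$, and each bounded measurable $\varphi$,
\[
\EE\sum_e\varphi(\gamma_e,\theta_e)=c\,\nu_a(\varphi),
\]
the sum being over the ports of that kind at that site.
\item\label{C4} For distinct ports, $\theta_e\ge|\sG^{(e)}(x_e,x_f)|^2\Theta_f$, with $0\cdot\infty=0$.
\item\label{C5} If $\phi$ is supported on the faces of $\Lambda$ and $\partial_1\phi$ vanishes at all sites with a P-port, then $g\,\alpha(\phi)=\partial_1\phi$, extended by zero to $F$.
\end{enumerate}
\end{defi}

\subsection{Conclusion}
The theorem follows from two propositions.

\begin{prop}\label{prop:compact}
If Theorem~\ref{thm:main} fails, then for some $c>0$ and $E\notin\mathcal N$ there is a consistent pair with $0<\nu_0(\Theta\wedge1)<1$.
\end{prop}

\begin{prop}\label{prop:zeroone}
Let $c>0$ and $E\notin\mathcal N$. Every pair consistent at $(c,E)$ satisfies $\nu_0(\Theta=0)=1$ or $\nu_0(\Theta=\infty)=1$.
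\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:zeroone}, the pair described in Proposition~\ref{prop:compact} cannot exist.
\end{proof}

\section{Proof of Proposition~\ref{prop:compact}}\label{sec:compact}

Suppose that Theorem~\ref{thm:main} fails for some $C_0,L,\eps$. For each integer $m$, set $\delta=1/m$ and $N=m^4$, and choose $n,K,p$ for which it fails with the constants $\delta/4$ and $N$. Limits in this section are taken as $m\to\infty$. Thus $K\to\infty$, $K/n\to0$ and $N^{-1/2}=o(\delta)$. Passing to a subsequence, we assume that $pk\to c>0$.

\subsection{Independent inputs}\label{sub:inputs}
Give each slot a coin, which is on with probability $p$, and an i.i.d.\ sequence of uniform \emph{proposals} in $\Z_n$. A slot that is on takes its first allowed proposal as new end. This realizes Definition~\ref{def:ws}. Let $o$ be an independent uniform vertex.

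Each proposal $t$ examined by a slot with pivot $i$ is a \emph{query} of the pair $\{i,t\}$. A query is \emph{abnormal} if the pair is a loop, a lattice edge, or has been queried before. Only abnormal queries are rejected. Until some vertex has appeared in $\sqrt n$ queries, each query is abnormal with conditional probability at most $(K+1+\sqrt n)/n=o(1)$. Up to that time the number of queries containing a given vertex has bounded moments of every order. By a union bound, that time never comes, with probability $1-o(1)$. It follows that there are $o_P(n)$ abnormal queries, and that the numbers $q_v$ of rewirings involving the vertex $v$ satisfy
\begin{equation}\label{eq:degrees}
\frac1n\sum_vq_v^2=O_P(1).
\end{equation}

\subsection{Choice of the spectral parameter}
Choose a compact set $\mathcal I\subset[-L,L]\setminus\mathcal N$ of measure at least $2L-\eps/2$. For integers $j\ge0$ with $2^{-j}\ge N/n$, let
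\[
X_j=\frac1n\sum_i\min\big\{1,\ \delta^{-1}\im G_{ii}(E+\ii2^{-j})\big\}.
\]
Let $\chi$ equal $1$ on $[0,1-\eps/2]$, vanish on $[1-\eps/4,1]$, and be affine in between. Set
\[
\pi_j(H,E)=\chi(X_j)\prod_{l<j}\big(1-\chi(X_l)\big).
\]
This is the law of a descent through the scales that stops at step $j$ with probability $\chi(X_j)$. The function $\eta^{-1}\im G_{ii}(E+\ii\eta)$ decreases in $\eta$. Hence $X_j\ge X_{j-1}/2$, and for $E\in\mathcal B$ some $X_j$ is at most $1-\eps/2$, so that $\sum_j\pi_j=1$.

The measure $\pi_j(H,E)\,d\PP\,dE$, with $E\in\mathcal I$, therefore has mass at least $\eps/2$. Normalize it to a probability measure $\QQ$, and let $\eta=2^{-j}$ and $z=E+\ii\eta$. We call a random object \emph{static} if it is not a function of $(E,j)$. The measure $\QQ$ has two properties.
\begin{enumerate}[label=(Q\arabic*)]
\item\label{Q1} After summing over $j$, its density with respect to $d\PP\,dE$ is at most $2/\eps$.
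\item\label{Q2} If $H'$ is static, real symmetric, and $H-H'$ has rank $r=O_P(1)$, then replacing $\pi_j(H,E)$ by $\pi_j(H',E)$ changes $\QQ$ by $o(1)$ in total variation.
\end{enumerate}
Indeed, the two resolvents differ by at most $2r/\eta$ in trace norm. Coupling the two descents gives
\[
\sum_j|\pi_j-\pi_j'|\le2\sum_j|\chi(X_j)-\chi(X_j')|\le\frac{32r}{\eps\delta N}=o_P(1).
\]
From now on $O_P$ and $o_P$ refer to $\QQ$. By \ref{Q1}, static events of $\PP$-probability $o(1)$ may be ignored. We defer the proof of the next lemma to Appendix~\ref{app:apriori}.

\begin{lemma}\label{lem:apriori}
Let $H'$ be a static real symmetric matrix with resolvent $G'$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For static vertices $u,v$, we have $G'_{uv}(z)=O_P(1)$.
\item Suppose that $H'$ is $H$ with at most one new edge deleted. If $u=\iota(x)$ for a fixed site $x$, and $d\ge0$ is a fixed integer, then $1/G'_{u,u+d}(z)=O_P(1)$.
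\end{enumerate}
\end{lemma}

Under $\QQ$ we have $X_j\le1-\eps/4$. So, given $(H,z)$, the event $\im G_{oo}(z)<\delta$ has probability at least $\eps/4$. Since $\im G_{oo}\ge\eta|G_{oo}|^2$, Lemma~\ref{lem:apriori}(ii) gives $\eta=o_P(1)$. In particular $j\ge1$ with probability $1-o(1)$. Then $X_{j-1}\ge1/2$, and
\begin{equation}\label{eq:window}
1/4\le X_j\le1-\eps/4 .
\end{equation}

\subsection{Decoupling}
A \emph{local matrix} is a static real symmetric matrix of norm $O_P(1)$ supported on $O_P(1)$ vertices.

\begin{lemma}\label{lem:decouple}
Let $H'-H$ be local. Let $U_0,\dots,U_r$ be static sets of vertices whose union $U$ has size $O_P(1)$. Suppose that under $\PP$, for $l\ge1$, each vertex of $U_l$ is uniform given $H'$ and the other sets. Let $\tilde G$ be the block diagonal part of $G'(z)$ restricted to $U$. If $W$ is a local matrix supported on $U$, then
\[
(H'+W-z)^{-1}\big|_U=(1+\tilde GW)^{-1}\tilde G+o_P(\delta).
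\]
\end{lemma}

\begin{proof}
By \ref{Q2} we may choose $z$ using $H'$. A vertex $v\in U_l$ with $l\ge1$ is then uniform given $H'$, $z$ and any vertex $u$ of another set. By the Ward identity, the conditional mean of $|G'_{uv}|^2$ is $\im G'_{uu}/(n\eta)\le\im G'_{uu}/N$. Hence $G'|_U-\tilde G=O_P(N^{-1/2})=o_P(\delta)$.

The resolvent $G''$ of $H'+W$ satisfies $G''|_U=(1+G'|_UW)^{-1}G'|_U$. The inverse in this formula equals $1-G''|_UW$, which is $O_P(1)$ by Lemma~\ref{lem:apriori}(i). A Neumann series concludes the proof.
\end{proof}

Given $(H,z)$, let $\nu_0^H$ and $\nu_1^H$ be the laws of $(\Gamma,\im\Gamma/\delta)$ when, respectively,
\[
\Gamma=G_{tt}(z)\quad\text{and}\quad\Gamma=\big((H-J_{i,i+s}-z)^{-1}\big)_{ii},
\]
with $t$ a uniform vertex and $(i,s)$ a uniform slot. Set $\Xi^H=(E,\nu_0^H,\nu_1^H)$. It is tight by Lemma~\ref{lem:apriori}(i), so along a subsequence it converges in law to some $\Xi=(E,\nu_0,\nu_1)$. Almost surely $E\in\mathcal I$, the variable $\Gamma$ is real on $\{\Theta<\infty\}$, and by \eqref{eq:window},
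\begin{equation}\label{eq:limitwindow}
1/4\le\nu_0(\Theta\wedge1)\le1-\eps/4 .
\end{equation}
Adding a local matrix $W$ to $H$ changes $\Xi^H$ by $o_P(1)$ in the Prokhorov distance. This is Lemma~\ref{lem:decouple}, with $U_0$ the support of $W$ and $U_1$ equal to $\{t\}$ or $\{i,i+s\}$.

\subsection{Conclusion of the proof of Proposition~\ref{prop:compact}}
Fix a box $\Lambda$, embedded at the uniform position $o$. Its ports are the slots that are on and whose pivot, old end or first proposal lies in $\Lambda$. Denote these three vertices by $i_e,j_e,t_e$. Let $H^\circ$ be the matrix built after turning the ports off and setting $V=0$ on $\Lambda$.

Call a rewired slot irregular if it makes an abnormal query, or if its old or new edge is the object of one. There are $o_P(n)$ such slots. Since $o$ is uniform, with probability $1-o(1)$ none of them is a port or has its new end in $\Lambda$. On this event, turning the ports off changes no other decision. Hence $H^\circ$ agrees with $D$ on the columns indexed by $\Lambda$, and
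\[
H=H^\circ+\diag(V\one_\Lambda)+\sum_e(J_{i_et_e}-J_{i_ej_e}).
\]

Condition on $o$ and on the slots that remain on, with their proposals. These form a fraction $o_P(1)$ of all slots. Each other slot is a port independently, with probability $p$ if its pivot or old end is in $\Lambda$, and $(1+o(1))p|\Lambda|/n$ otherwise. By Poisson approximation, up to $o(1)$ in total variation, the ports and $V|_\Lambda$ form an environment independent of $(o,H^\circ)$. Moreover, $j_e-i_e$ and $t_e$ are independent and uniform for each P-port and O-port, and each N-port has a uniform slot. By \ref{Q2} we may choose $z$ using $H^\circ$, and then all these variables are independent of $(z,\Xi^{H^\circ})$ as well.

Let $g$ be the restriction to $F$ of the resolvent at $z$ of
\[
H^\circ+\diag(V\one_\Lambda)-\sum_{e\text{ of kind P or O}}J_{i_ej_e}.
\]
For a P-port or an O-port, let $\Gamma_e=G^\circ_{t_et_e}(z)$. For an N-port, let $\Gamma_e$ be the entry $(i_e,i_e)$ of $(H^\circ-J_{i_ej_e}-z)^{-1}$. Set $\Theta_e=\im\Gamma_e/\delta$. Then \ref{C1} holds, conditionally on $\Xi^{H^\circ}$, with the laws $\nu_a^{H^\circ}$. By \eqref{eq:CR}, \ref{C5} holds with $z$ in place of $E$.

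Apply Lemma~\ref{lem:decouple} to $H^\circ$. The set $U_0$ consists of $\Lambda$ and the vertices $i_e,j_e$ of the P-ports and O-ports. Each of these ports has the further set $\{t_e\}$, and each N-port has the set $\{i_e,j_e\}$. Eliminating the further sets by the Schur complement formula gives
\begin{align*}
G(z)|_F&=(1-g\Sigma)^{-1}g+o_P(\delta),\\
(H-J_{i_et_e}-z)^{-1}|_F&=(1-g\Sigma^{(e)})^{-1}g+o_P(\delta).
\end{align*}
Let $\gamma_e$ be the entry $(x_e,x_e)$ of the second left-hand side, and $\theta_e=\im\gamma_e/\delta$. The vector $\psi=(1-g\Sigma^{(e)})^{-1}g\one_{x_e}$ equals $g\xi$, where $\xi=\one_{x_e}+\Sigma^{(e)}\psi$. Therefore
\[
0\le\im\langle\xi,g\xi\rangle=\im\psi(x_e)-\sum_{f\ne e}|\psi(x_f)|^2\im\Gamma_f ,
\]
which is \ref{C4} up to $o_P(1)$.

Next, for bounded continuous $\Phi$ and $\varphi$, and a sum as in \ref{C3}, we claim that
\begin{equation}\label{eq:mecke}
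\EE_\QQ\Big[\Phi(\Xi^H)\sum_e\varphi(\gamma_e,\theta_e)\Big]=c\,\EE_\QQ\big[\Phi(\Xi^H)\nu_a^H(\varphi)\big]+o(1).
\end{equation}
Sum over the slots and condition on one of them being the port. The left side becomes $pk$ times an expectation in which a slot $(i,s)$ is forced to be on, with first proposal $t$. Since $o$ is uniform, $(i,s,t)$ is uniform and independent of the unforced matrix $H$. By Subsection~\ref{sub:inputs}, the forced matrix is $H+J_{it}-J_{i,i+s}$ with probability $1-o(1)$. It differs from $H$ by a local matrix, so the weights $\pi_j$ and the variable $\Xi$ may be computed from $H$. Now $\gamma_e$ is a diagonal entry of $(H-J_{i,i+s}-z)^{-1}$. For the kinds P and O it is the entry at $i$, which gives a sample of $\nu_1^H$. For the kind N it is the entry at $t$, which is $G_{tt}+o_P(\delta)$ by Lemma~\ref{lem:decouple}. This proves \eqref{eq:mecke}.

By Lemma~\ref{lem:apriori}(i), all the variables above are jointly tight with $\Xi^H$. Take a limit in law. The conditional laws in \ref{C1} depend continuously on $\Xi$, and the number of ports has bounded second moment. Hence \ref{C1} and \eqref{eq:mecke} pass to the limit. So do the closed conditions \ref{C4}, \ref{C5} and $\im\sG\ge0$. The identity $(1-g\Sigma)(1+\sG\Sigma)=1$ and its analogue for $\Sigma^{(e)}$ preserve invertibility. Lemma~\ref{lem:apriori}(ii) gives the nonvanishing in \ref{C2}.

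Finally, condition on $\Xi$. Countably many boxes and test functions are involved, so almost every value of $\Xi$ is a consistent pair at $(c,E)$. Together with \eqref{eq:limitwindow}, this proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:zeroone}}\label{sec:zeroone}

In this section and the next we fix a consistent pair at $(c,E)$, with $E\notin\mathcal N$ and $\nu_0(\Theta=\infty)<1$. We must show that $\Theta=0$ almost surely.

\subsection{Preliminaries}
Fix a site $x_0$ and one of the kinds N and P. Define a law $\PP^*$ for the configuration together with a distinguished port $e$, the \emph{root}, by
\[
\EE^*\Psi=c^{-1}\EE\sum_e\Psi(e),
\]
where the sum is over the ports of that kind at $x_0$. By \ref{C3}, the root emits a message $(\gamma,\theta)$ with law $\nu_0$ or $\nu_1$, respectively. A size-biased Poisson variable is one plus a Poisson variable, so \ref{C1} still holds for the other ports.

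The other N-ports on the ray $\{x_0+d\mathbf u:d\ge0\}$ are the \emph{children}. We number them by increasing $d$. By taking $\Lambda$ large, we get any prescribed number of children with probability close to one.

\begin{lemma}\label{lem:real}
Under $\nu_0$ and $\nu_1$, almost surely $\Theta<\infty$ and $\Gamma\in\R\setminus\{0\}$. The restriction of $g$ to the anchors is real.
\end{lemma}

\begin{proof}
If some child has $\Theta=\infty$, then $\theta=\infty$, by \ref{C2} and \ref{C4}. So $\nu_1(\Theta=\infty)>0$ would imply $\nu_0(\Theta=\infty)=1$. Hence $\nu_1(\Theta=\infty)=0$. A root of kind P shares its site with a second P-port with positive probability, so $\nu_0(\Theta=\infty)=0$ as well. Thus $\Gamma$ is real, and it is nonzero by \ref{C2} and \ref{C3}.

The resolvent identity shows that $\sG(x_e,x_e)=\gamma_e/(1-\gamma_e\Gamma_e)$ is real. Since $\im\sG\ge0$, the whole restriction of $\sG$ to the anchors is real. On the anchors we have $g=(1+\sG\Sigma)^{-1}\sG$, which is therefore real too.
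\end{proof}

Let $e\ne f$ be ports. If $\Gamma_f$ is increased by $s$ and everything else is frozen, then $\gamma_e$ increases by
\[
\frac{s\,\sG^{(e)}(x_e,x_f)^2}{1-s\,\sG^{(e)}(x_f,x_f)} .
\]
Thus $\gamma_e=M_{ef}(\Gamma_f)$, where $M_{ef}$ is determined by $g$, the environment and the numbers $\Gamma_{f'}$ with $f'\ne e,f$. Its derivative is $\sG^{(e)}(x_e,x_f)^2$. The map $M_{ef}$ either belongs to $\mathrm{PSL}_2(\R)$ or is constant. In the second case we set $\|M_{ef}\|=\infty$. By \ref{C2}, the maps $M_1,M_2,\dots$ from the children to the root are not constant.

If $x_f=x_e$, the formula above says that $1/\gamma_e$ decreases by $s$. So, if $Z$ is the Poisson number of children at $x_0$,
\begin{equation}\label{eq:onesite}
\gamma=S_R(\Gamma_1+\dots+\Gamma_Z),
\end{equation}
where $R$ is real and, by \ref{C1}, independent of $Z$ and of these messages.

Replace the coordinate $\Theta$ by $T=\Theta/(1+\Gamma^2)$, and set $\tau_e=\theta_e/(1+\gamma_e^2)$. Then \ref{C4} reads
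\begin{equation}\label{eq:flux}
\tau_e\ge M_{ef}^\#(\Gamma_f)\,T_f .
\end{equation}

\subsection{Regularity of the messages}
Let $\bar\nu_a$ be the law of $\Gamma$ under $\nu_a$.

\begin{lemma}\label{lem:smooth}
The laws $\bar\nu_0$ and $\bar\nu_1$ have l.s.c.\ densities with respect to $\hh$ on $\hat\R$, bounded below by a constant $c_1>0$. For a suitable box, the law of $R$ dominates a positive multiple of $\hh$, for both kinds of root.
\end{lemma}

\begin{proof}
Take a root of kind P, so that $\gamma$ and the $\Gamma_l$ all have law $\bar\nu_1$. Let $\Omega$ be the event that there are at least two children. For a Borel set $\mathcal K\subset\mathrm{PSL}_2(\R)$ and a function $u:\hat\R\to[0,1]$, define
\[
\kappa_u=\PP^*(\Omega,\ M_1\in\cdot\cap\mathcal K)+\EE^*\big[1-u(\Gamma_1);\ \Omega,\ M_2\in\cdot\cap\mathcal K\big].
\]
The message $\Gamma_1$ is independent of $M_1$, and $\Gamma_2$ is independent of $(M_2,\Gamma_1)$. Hence $\kappa_u*(u\bar\nu_1)$ is the law of $\gamma$ weighted by
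\[
\one_\Omega\Big(u(\Gamma_1)\one_{M_1\in\mathcal K}+\big(1-u(\Gamma_1)\big)u(\Gamma_2)\one_{M_2\in\mathcal K}\Big)\le1 .
\]
It can thus be written $\Phi(u)\bar\nu_1$ with $0\le\Phi(u)\le1$. If $\bar\nu_1(u)=a$, then
\begin{equation}\label{eq:mass}
\bar\nu_1(\Phi(u))\ge2a-a^2-\eps_1,\qquad\eps_1=1-\PP^*(\Omega,\ M_1\in\mathcal K,\ M_2\in\mathcal K).
\end{equation}

\emph{Step 1: a stationary component.} On $\{Z=2\}$ we have $M_1=S_{R-\Gamma_2}$, and on $\{Z=3\}$ we have $M_1=S_{R-\Gamma_2-\Gamma_3}$. Since $\Gamma_3\ne0$, the support of $M_1$ on $\Omega$ contains two distinct maps $S_r,S_{r'}$. They generate a Zariski dense group, because $S_r^{-1}S_{r'}$ is a nontrivial translation and its conjugate by $S_r$ is a parabolic map fixing $0$. Choose $\Lambda$, and a compact set $\mathcal K$ with these two maps in its interior, such that $\eps_1\le1/4$.

The set $\{0\le u\le1,\ \bar\nu_1(u)\ge1/2\}$ is convex and weakly compact in $L^2(\bar\nu_1)$, and $\Phi$ preserves it by \eqref{eq:mass}. The map $\Phi$ is weakly continuous, because weak convergence of $u$ implies that of $u\otimes1$ and $(1-u)\otimes u$ in $L^2(\bar\nu_1\otimes\bar\nu_1)$. The Schauder--Tychonoff theorem gives a fixed point $u$. Then $u\bar\nu_1=\kappa_u*(u\bar\nu_1)$. Comparing masses, $\kappa_u$ is a probability measure. It is compactly supported and Zariski dense.

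By Theorem~\ref{thm:li}, some nonzero compactly supported measure $\sigma\le\bar\nu_1$ on $\R$ has polynomial Fourier decay. A convolution power $\sigma^{*d}$ then has a continuous density.

\emph{Step 2: an l.s.c.\ density.} The class $\mathcal S$ of measures with an l.s.c.\ density is preserved by $\sigma\mapsto\kappa*\sigma$, by Fatou's lemma. By Step 1 and \eqref{eq:onesite} on $\{Z=d\}$, the law $\bar\nu_1$ dominates a nonzero member of $\mathcal S$. Let $a>0$ be the supremum of the masses of such members. Use \eqref{eq:mass} with $\mathcal K$ the whole group and $\Lambda$ large. We get $a\ge2a-a^2$, so $a=1$. The supremum of the densities along a maximizing sequence is an l.s.c.\ density of $\bar\nu_1$.

\emph{Step 3: positivity.} Let $\mathcal O\ne\emptyset$ be the open set of points near which $\bar\nu_1$ dominates a positive multiple of $\hh$. Fix $r$ in the support of $R$. By \eqref{eq:onesite}, we have $S_r(\mathcal O)\subset\mathcal O$, and $S_r(x_1+\dots+x_d)\in\mathcal O$ whenever $x_1,\dots,x_d\in\mathcal O\cap\R$.

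The finite sums of points of an interval cover a half-line, so $\mathcal O$ contains an open interval with endpoint $0$. Repeating the argument from this interval gives one on the other side of $0$. The sums now cover $\R$, so $\mathcal O\supset\hat\R\setminus\{0\}$. Finally $0=S_r(\infty)\in\mathcal O$. By compactness, $\bar\nu_1$ dominates a positive multiple of $\hh$.

For either kind of root, $\gamma=M_1(\Gamma_1)$ as soon as there is a child. Letting $\Lambda$ grow gives the claim for $\bar\nu_0$. On $\{Z=0\}$ we have $\gamma=1/R$, and the same identity gives the claim for $R$.
\end{proof}

Set $P(y)=\max_a\nu_a(T\ge y)$. The next lemma shows that, at a fixed cost, $T$ can be increased and $\Gamma$ made uniform.

\begin{lemma}\label{lem:amplify}
There is $c_2>0$ such that, for all $y>0$ and $a\in\{0,1\}$,
\[
\nu_a(\Gamma\in\cdot\,,\ T\ge4y)\ge c_2P(y)\,\hh .
\]
\end{lemma}

\begin{proof}
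Let the group act on messages by $M(\Gamma,T)=(M(\Gamma),M^\#(\Gamma)T)$. Write $\nu\succeq\nu'$ if $\nu(\varphi)\ge\nu'(\varphi)$ for all measurable $\varphi\ge0$ that are nondecreasing in $T$. The action preserves this order.

By \eqref{eq:flux} and \eqref{eq:onesite} on $\{Z=1\}$, we have $\nu_a\succeq\kappa_a*\nu_1$, where $\kappa_a$ is a positive multiple of the law of $S_R$. A second P-port at the site of the root gives $\nu_1\succeq\kappa'*\nu_0$ with $\kappa'\ne0$. Hence $\nu_a\succeq\kappa_{ab}*\nu_b$, where
\[
\kappa_{a1}=\kappa_a*\kappa_1^{*5},\qquad\kappa_{a0}=\kappa_{a1}*\kappa' .
\]

The matrix $S_{r_3}S_{r_2}S_{r_1}$ has first row $(-r_2,\ r_1r_2-1)$ and lower left entry $1-r_2r_3$. On $\{r_2\ne0\}$ this defines a local diffeomorphism onto an open dense subset of the group. By Lemma~\ref{lem:smooth}, a convolution of three of the measures $\kappa_0,\kappa_1$ dominates an l.s.c.\ density that is positive on this subset. A convolution of six therefore dominates an l.s.c.\ density that is positive everywhere, and so does each $\kappa_{ab}$.

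In particular, $\kappa_{ab}$ dominates a multiple of the normalized Haar measure on $\{\|M\|\le3\}$. This measure is invariant under rotations on both sides. Under it, $M(\Gamma)$ has law $\hh$ and is independent of $M^\#(\Gamma)$, and the probability that $M^\#(\Gamma)\ge4$ is positive and does not depend on $\Gamma$.
\end{proof}

\subsection{Core of the proof}
The geometry of the ring enters through the following estimate, whose proof is postponed to Section~\ref{sec:planar}.

\begin{prop}\label{prop:diverge}
There is $c_3>0$ such that, for all large boxes $\Lambda$,
\[
\EE\sum_{e\ne f}\|M_{ef}\|^{-1}\ge c_3|\Lambda|\log|\Lambda| .
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:zeroone}]
Let $n_\Lambda$ be the number of ports. By Proposition~\ref{prop:diverge} and monotone convergence, we can fix $\Lambda$ and then $q_0\in(0,c_1)$ such that
\begin{equation}\label{eq:choice}
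\EE\Big[(1-q_0/c_1)^{n_\Lambda}\sum_{e\ne f}\|M_{ef}\|^{-1}\Big]\ge\frac{6c|\Lambda|}{c_2}.
\end{equation}
Let $y>0$ and $q=\min\{c_2P(y),q_0\}$. By Lemma~\ref{lem:amplify}, we can mark the received messages independently, in such a way that marked messages have $T\ge4y$ and the law of $\Gamma$ on the event of being marked is $q\hh$. On the complementary event, the law of $\Gamma$ is $\bar\nu_a-q\hh\ge(1-q_0/c_1)\bar\nu_a$.

The events that $f$ is the only marked port are disjoint. On such an event, \eqref{eq:flux} gives $\tau_e\ge2y$ for every $e\ne f$ with $M_{ef}^\#(\Gamma_f)\ge1/2$. Recall that $M_{ef}$ does not depend on $\Gamma_f$. Using \ref{C3}, then \eqref{eq:resonance}, and then \eqref{eq:choice}, we get
\begin{align*}
3c|\Lambda|P(2y)&\ge\EE\big|\{e:\tau_e\ge2y\}\big|\\
&\ge\frac q2\,\EE\Big[(1-q_0/c_1)^{n_\Lambda}\sum_{e\ne f}\|M_{ef}\|^{-1}\Big]\ge\frac{3c|\Lambda|q}{c_2}.
\end{align*}
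Thus $P(2y)\ge\min\{P(y),q_0/c_2\}$. By induction, $P(2^ly)$ satisfies the same lower bound for every $l$. Since $T$ is finite, $P(2^ly)\to0$. Hence $P(y)=0$ for every $y>0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:diverge}}\label{sec:planar}

We first construct functions $\phi$ whose source $\alpha(\phi)$ lives on the anchors. We then make most ports absorbing, and test the resulting Green function on two such sources carried by crossing annuli. Constants in this section do not depend on $\Lambda$ or on the scale $r$ introduced below. We extend the environment to $\Z^2$.

\subsection{Local controls}
A site is \emph{pinned} if it has a P-port. It is \emph{free} if it has an N-port and is not pinned. Set
\[
\lambda_x(\phi)=\begin{cases}\partial_1\phi(x)&\text{if $x$ is pinned},\\
\partial_2\phi(x)-w_x\partial_1\phi(x)&\text{otherwise}.\end{cases}
\]
We call $\phi$ \emph{admissible} if $\lambda_x(\phi)=0$ at every site that is not free. An \emph{$\ell$-control} of a non-free site $y$ is a function $\phi_y$, supported on the faces of $y+[-\ell,\ell]^2$, with $\lambda_x(\phi_y)=\one_{x=y}$ at every non-free site $x$.

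\begin{lemma}\label{lem:control}
Along $\ell=4m(m+1)\to\infty$, the probability that a given site is not free and has no $\ell$-control is $O(\ell^{-2})$.
\end{lemma}

\begin{proof}
Take the site to be $0$, and let $\Delta_j=[-4m(j+1),4m(j+1)]^2$ for $0\le j\le m$. A \emph{relation} is a vector $\rho\in\R^{\Delta_m}$ such that $\sum_x\rho_x\lambda_x(\phi)=0$ for all $\phi$ supported on the faces of $\Delta_m$. By linear algebra, a control exists if every relation vanishing at the free sites also vanishes at $0$.

Set $(\psi,\chi)=(0,-\rho)$ at pinned sites and $(\psi,\chi)=(\rho,w\rho)$ elsewhere. Then $\rho$ is a relation if and only if, for each face of $\Delta_m$ with lower left corner $x$,
\begin{equation}\label{eq:relation}
\psi(x+(1,1))-\psi(x)=\chi(x+(0,1))-\chi(x+(1,0)).
\end{equation}

Almost surely, no nonzero finitely supported $\rho$ satisfies \eqref{eq:relation} on the whole plane. Indeed, push $\psi$ and $\chi$ forward to $\Z$ by $(a,b)\mapsto ak+b(k+1)$, with $k$ so large that this map is injective on the support of $\rho$. Summing \eqref{eq:relation} gives $\chi(v)=\sum_{|v'-v|\le k}\psi(v')$. On the support of $\psi$ we also have $\chi=(E+1-V)\psi$. If $\psi\ne0$, then $E$ is an eigenvalue of a matrix of the form defining $\mathcal N$. This has probability zero for each of the countably many supports. So $\psi=0$, and then $\chi=0$ and $\rho=0$.

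Condition on $V$ and on the pinned sites. Outside an event of probability exponentially small in $m$, the box $\Delta_m$ contains no $m$ consecutive pinned sites in the direction $\mathbf u$. Suppose that a relation vanishes at all unpinned sites of a box $x+[-m,m]^2\subset\Delta_m$. Then $\psi=0$ in this box. By \eqref{eq:relation}, $\chi$ is constant on its diagonal in the direction $\mathbf u$. This diagonal contains an unpinned site, so $\rho_x=0$.

Consequently, a relation vanishing at the unpinned sites of $\Delta_{j+1}\setminus\Delta_j$ vanishes on the middle square circuit of this annulus. Its restriction to the inside of the circuit satisfies \eqref{eq:relation} on the whole plane. So the relation vanishes on $\Delta_j$.

For a set $\mathcal F$ of unpinned sites, consider the relations vanishing on $\mathcal F$. Let $d_j(\mathcal F)$ be the dimension of the space of their restrictions to $\Delta_j$. Call an unpinned site \emph{active} if one of them is nonzero there. We have just shown that $\Delta_{j+1}\setminus\Delta_j$ contains at least $d_j(\mathcal F)$ active sites.

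Let $\mathcal F'$ contain each unpinned site independently with probability $q$, and add it to $\mathcal F$ by revealing one site at a time. Adding a currently active site of $\Delta_J$ lowers $d_J$. A site that is active at the end was active when it was revealed. Hence
\[
d_J(\mathcal F)\ge q\sum_{j<J}\EE\,d_j(\mathcal F\cup\mathcal F').
\]
The set of free sites is the union of eight independent copies of $\mathcal F'$ with $q=1-\exp(-c/8)$. Iterating eight times and using $d_j\ge d_0$, we obtain
\[
|\Delta_m|\ge d_m(\emptyset)\ge q^8\binom m8\,\EE\,d_0(\text{free sites}).
\]
The last expectation is therefore $O(m^{-4})=O(\ell^{-2})$, which proves the lemma.
\end{proof}

\subsection{Absorbing ports}
Let $\eps_2>0$. By Lemma~\ref{lem:smooth}, the density of $\bar\nu_a$ dominates a positive continuous function $h$ of mass at least $1-\eps_2$. Convolutions of $h$ with Poisson kernels on the circle converge uniformly to $h$. One of them, multiplied by $1-\eps_2$, is therefore below $h$. Thus $\bar\nu_a$ dominates a mixture, of mass at least $1-2\eps_2$, of the Cauchy laws $\pi^{-1}\im(x-\zeta)^{-1}dx$, with $\zeta$ in a compact subset of $\Cp$.

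We may thus label the ports independently as follows. With probability at least $1-2\eps_2$, the port $e$ is \emph{absorbing}: it has a parameter $\zeta_e$ in that compact set, and given $\zeta_e$ the variable $\Gamma_e$ has the corresponding Cauchy law. Otherwise we set $\zeta_e=\Gamma_e$. Let $\hat\Sigma$ and $\hat G$ be the matrices $\Sigma$ and $\sG$ with each $\Gamma_e$ replaced by $\zeta_e$.

\begin{lemma}\label{lem:lloyd}
The matrix $\hat G$ exists and is symmetric. For a constant $C$ depending on $\eps_2$,
\[
\EE\sum_{e\ne f\text{ absorbing}}|\hat G(x_e,x_f)|\le C\,\EE\sum_{e\ne f}\|M_{ef}\|^{-1}.
\]
\end{lemma}

\begin{proof}
Replace any subset of the $\Gamma_e$ by points of $\Cp$, and call the resulting matrix $\tilde\Sigma$. Suppose that $v=g\tilde\Sigma v$. Then $\langle\tilde\Sigma v,v\rangle$ is real, by Lemma~\ref{lem:real}. So $v$ vanishes wherever $\im\tilde\Sigma>0$. Hence $\tilde\Sigma v=\Sigma v$, and $v=0$ by \ref{C2}. Thus $\tilde G=(1-g\tilde\Sigma)^{-1}g$ exists, and it is symmetric because $g$ is. On the anchors we have $\im\tilde G=\tilde G^*(\im\tilde\Sigma)\tilde G$, which implies
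\[
|\tilde G(x,y)|^2\,\im\tilde\Sigma_x\,\im\tilde\Sigma_y\le1 .
\]

For absorbing $e\ne f$, let $t_{ef}$ be the entry $(x_e,x_f)$ of $\tilde G$ when only $\Gamma_e,\Gamma_f$ are replaced by $\zeta_e,\zeta_f$. As a function of the other absorbing messages, it is the boundary value of a bounded analytic function on a product of half-planes. By the Poisson formula, its expectation given $g$, the environment and the labels is $\hat G(x_e,x_f)$.

If $M_{ef}$ is constant, then $t_{ef}=0$. Otherwise let $(\xi_1,\xi_2)^T=M_{ef}(\zeta_f,1)^T$, so that $M_{ef}'(\zeta_f)=\xi_2^{-2}$. The resolvent identity gives
\[
|t_{ef}|=\frac{|M_{ef}'(\zeta_f)|^{1/2}}{|1-\zeta_eM_{ef}(\zeta_f)|}=\frac1{|\xi_2-\zeta_e\xi_1|}.
\]
Now $\xi_1/\xi_2\in\Cp$, while $1/\zeta_e$ stays in a compact subset of the lower half-plane. So the denominator is at least a constant times $|\xi_1|+|\xi_2|$. As $M_{ef}$ is real, this is at least a constant times $\|M_{ef}\|$. Taking expectations proves the lemma.
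\end{proof}

\subsection{Admissible functions on annuli}
View each edge of the coarse lattice $\ell\Z^2$ as a segment of $\ell+1$ sites. Call it \emph{good} if the following two conditions hold.
\begin{itemize}
\item Each non-free site on it has an $\ell$-control bounded by $B$.
\item Each site within distance $\ell$ of it has $|V_x|\le B$ and at most $B$ ports, all of them absorbing.
\end{itemize}
Let $\eps_0$ be a small absolute constant. Choose $\ell$ by Lemma~\ref{lem:control}, then $\eps_2$ small and $B$ large, so that each edge is good with probability at least $1-\eps_0$. These parameters are now fixed.

The state of an edge depends only on the sites within distance $\ell$. So any $s$ edges contain $a_0s$ independent ones, where $a_0>0$ is absolute. Let $r=s\ell$ with $s\ge10$. There are $O(s^24^s)$ self-avoiding dual paths crossing $s$ coarse edges of $[0,13r]^2$. Each crosses at least $s/2$ bad edges with probability at most $2^s\eps_0^{a_0s/2}$. If $\eps_0$ is small enough, then with probability at least $1/2$ every such path crosses at least $s/2$ good edges. We work on this event.

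Consider the annuli
\[
\mathcal A=[0,9r]^2\setminus(r,8r)^2,\qquad\mathcal A'=\mathcal A+(4r,4r).
\]
For a coarse face in $[0,9r]^2$, let $d$ be the least number of good edges crossed by a dual path reaching it from outside this square. Set $\phi^0=\min\{1,2d/s\}$ on that face, and $\phi^0=0$ outside the square. Then $\phi^0=1$ on the hole of $\mathcal A$. It jumps only across good edges of $\mathcal A$, and by at most $2/s$. Define
\[
\phi=\phi^0-\sum_{y\text{ not free}}\lambda_y(\phi^0)\,\phi_y .
\]
This function is admissible and agrees with $\phi^0$ beyond distance $\ell\le r/10$ from $\mathcal A$. Its differences $\partial_1\phi,\partial_2\phi$ are $O(1/r)$, and they are supported within distance $\ell$ of the good edges of $\mathcal A$. Construct $\phi'$ in the same way from $\mathcal A'$.

The two annuli cross twice. The square $U=[7r,10r]\times[3r,6r]$ contains one of the crossings.

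\begin{lemma}\label{lem:intersection}
We have
\[
\mathcal J(\phi,\phi'):=\sum_{x\in U}\big(\partial_2\phi\,\partial_1\phi'-\partial_1\phi\,\partial_2\phi'\big)(x)=-2 .
\]
\end{lemma}

\begin{proof}
The two difference operators commute. By summation by parts, the same sum over all of $\Z^2$ vanishes whenever one of the two functions is finitely supported.

Near $U$, the function $\phi$ differs from the step $h=\one_{x_1<8r}$ only in the vertical strip $|x_1-8.5r|\le0.6r$. Likewise, $\phi'$ differs from $h'=\one_{x_2>4r}$ only in the horizontal strip $|x_2-4.5r|\le0.6r$. Restrict $\phi-h$ to the faces of $U$. Within $U$, this changes its differences only on the top and bottom sides, where those of $\phi'$ vanish. Hence $\mathcal J(\phi-h,\phi')=0$. In the same way $\mathcal J(h,\phi'-h')=0$.

The sum $\mathcal J(h,h')$ has a single nonzero term, at $(8r,4r)$. There $\partial_2h=1$ and $\partial_1h=\partial_1h'=\partial_2h'=-1$, so this term is $-2$.
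\end{proof}

\subsection{Conclusion of the proof of Proposition~\ref{prop:diverge}}
Suppose that $[-r,14r]^2\subset\Lambda$. Let $\hat w=w+\hat\Sigma$, and for $x\in\Lambda$ set
\[
\alpha_x=(\partial_2\phi-\hat w\,\partial_1\phi)(x)\,\one_x-\partial_1\phi(x)\sum_{\text{O-ports $e$ at }x}\one_{x_e}.
\]
Define $\alpha_x'$ from $\phi'$ in the same way. If $x$ is neither pinned nor free, then $\hat\Sigma_x=0$ and the first term vanishes by admissibility. So $\alpha_x$ and $\alpha'_x$ are supported on the anchors of the absorbing ports at $x$, and their entries are $O(1/r)$.

We have $\sum_x\alpha_x=\alpha(\phi)-\hat\Sigma\,\partial_1\phi$. By \ref{C5}, it follows that $\hat G\sum_x\alpha_x=\partial_1\phi$, and similarly for $\phi'$. Set $Q(x,y)=\alpha_x^T\hat G\alpha_y'$. Since $\hat G$ is symmetric,
\begin{align*}
\sum_yQ(x,y)&=(\partial_2\phi-\hat w\,\partial_1\phi)(x)\ \partial_1\phi'(x),\\
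\sum_xQ(x,y)&=\partial_1\phi(y)\ (\partial_2\phi'-\hat w\,\partial_1\phi')(y).
\end{align*}
Sum the first identity over $x\in U$, the second over $y\in U$, and subtract. The terms containing $\hat w$ cancel, and Lemma~\ref{lem:intersection} gives
\begin{equation}\label{eq:key}
\sum_{x\in U,\,y\notin U}Q(x,y)-\sum_{x\notin U,\,y\in U}Q(x,y)=-2 .
\end{equation}
The annulus $\mathcal A$ leaves $U$ through the middle of its top and bottom sides, and $\mathcal A'$ through the middle of the other two. So each nonzero term of \eqref{eq:key} has $r/2\le|x-y|\le14r$. We conclude that, with probability at least $1/2$,
\[
\sum|\hat G(x_e,x_f)|\ge c_4r^2 ,
\]
where the sum is over absorbing ports whose sites lie in $[-r,14r]^2$ and are at distance between $r/2$ and $14r$.

The same holds for every translate of this square inside $\Lambda$. If the side of $\Lambda$ is at least $16r$, there are at least $c_5|\Lambda|/r^2$ disjoint translates. Each such scale thus contributes a constant multiple of $|\Lambda|$ to the left side in Lemma~\ref{lem:lloyd}. The scales $r=10\ell\cdot30^j$ involve disjoint ranges of distances, and their number is of order $\log|\Lambda|$. Lemma~\ref{lem:lloyd} now gives the proposition. \qed

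\section{Proof of Theorem~\ref{thm:vectors} and Corollary~\ref{cor:limits}}\label{sec:conseq}

\begin{proof}[Proof of Theorem~\ref{thm:vectors}]
Apply Theorem~\ref{thm:main} with $\eps^2/12$ in place of $\eps$, and let $\delta,N_1$ be the resulting constants. With probability at least $1-\eps$, we have $\Leb(\mathcal B)\le\eps/12$. Work on this event. Let $\eta=N_1/n$, let $(\lambda_l,\psi_l)$ be the eigenpairs, and write
\[
Y_i(E)=\im G_{ii}(E+\ii\eta)=\sum_l\frac{\eta\,|\psi_l(i)|^2}{(\lambda_l-E)^2+\eta^2}.
\]
Let $I'$ be the middle third of $I$, and $b=16\pi/\eps$. Since $\int Y_i\,dE=\pi$, the set $\mathcal G$ of pairs $(i,E)$ with $E\in I'$ and $\delta\le Y_i(E)\le b$ has measure at least $n\eps/8-n\pi/b=n\eps/16$. The integral of $Y$ over $\mathcal G$ is therefore at least $3an$, where $a=\delta\eps/48$.

Let $R=2/a$. The terms with $|\lambda_l-E|>R\eta$ contribute at most $an$ to this integral. The terms with $|\psi_l(i)|^2<a/(\pi n)$ also contribute at most $an$. Choose $N\ge N_1$ so large that $R\eta\le\eps/3$. Every pair $(l,i)$ occurring in the remaining terms has $\lambda_l\in I$ and
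\[
\frac a{\pi n}\le|\psi_l(i)|^2\le\frac{b(1+R^2)N_1}n .
\]
Each pair contributes at most $\pi|\psi_l(i)|^2$, so there are at least $a'n^2$ of them, for a constant $a'>0$. Hence at least $a'n/2$ indices $l$ occur in at least $a'n/2$ pairs each. Take $\beta=\min\{a'/2,\sqrt{a/\pi}\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
(i) Let $s_n$ be the Stieltjes transform of the expected empirical spectral distribution. For fixed $\eta\in(0,1]$ and large $n$, we have $\im s_n(E+\ii\eta)\ge\frac\delta2\PP(E\notin\mathcal B)$. By Theorem~\ref{thm:main},
\[
\Leb\{E\in[-L,L]:\ \im s_n(E+\ii\eta)<\delta/4\}\le2\eps .
\]
By Fatou's lemma this bound persists as $n\to\infty$ along the subsequence, and then as $\eta\to0$. The last limit is almost everywhere $\pi$ times the density of the absolutely continuous part. Since $\eps$ and $L$ are arbitrary, the claim follows.

(ii) The variant in which first proposals are always accepted converges locally to $F(K,p)$, by \cite[Theorem 3.1]{AIS}. For fixed $K$ it differs from $WS_n(K,p)$ in $o_P(n)$ edges, so the latter has the same limit. The limit is unimodular. Its adjacency operator is therefore almost surely essentially self-adjoint, and the diagonal resolvent entry at a uniform vertex $o$ converges in law to the entry at the root \cite{Bor}. Theorem~\ref{thm:main}, with $V=0$ and $\eps/(2L+1)$ in place of $\eps<1$, gives
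\[
\int_{-L}^L\PP\big(\im G_{oo}(E+\ii\eta)<\delta\big)\,dE\le\eps
\]
for fixed $\eta\in(0,1]$ and large $n$. Let $n\to\infty$ and then $\eta\to0$, using Fatou's lemma, and replace $\delta$ by $\delta/\pi$.
\end{proof}

\appendix

\section{Useful results of Garnett and Li}\label{app:tools}

The first result is the minimum modulus theorem \cite[Chapter VIII, Theorem 3.2]{Garnett}, applied to a square whose base contains $[-L,L]$ and whose top half contains $\ii y$.

\begin{thm}\label{thm:garnett}
Let $L\ge1$, $y\ge2L$ and $b,\eps\in(0,1)$. There is $a>0$ such that every analytic function $f$ on $\Cp$ with $|f|\le1$ and $|f(\ii y)|\ge b$ satisfies
\[
\Leb\Big\{E\in[-L,L]:\ \inf_{0<\eta\le1}|f(E+\ii\eta)|<a\Big\}\le\eps .
\]
\end{thm}

The second is \cite[Theorem 1.5]{Li}, written in the affine coordinate. See also \cite[Lemma 4.1]{BCS}. We apply it to measures on $\mathrm{PSL}_2(\R)$ by lifting them.

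\begin{thm}\label{thm:li}
Let $\kappa$ be a compactly supported probability measure on $\mathrm{SL}_2(\R)$ whose support generates a Zariski dense subgroup. Let $\sigma=\kappa*\sigma$ be a probability measure on $\hat\R$. There is $a>0$ such that, for every $\varphi\in C_c^\infty(\R)$,
\[
\int\exp(\ii\xi x)\varphi(x)\,d\sigma(x)=O(|\xi|^{-a})\qquad\text{as }|\xi|\to\infty .
\]
\end{thm}

\section{Proof of Lemma~\ref{lem:apriori}}\label{app:apriori}

(i) For a static unit vector $\xi$, the function $f=(\langle\xi,G'\xi\rangle+\ii)^{-1}$ is bounded by $1$, and $|f(2L\ii)|\ge1/2$. By Theorem~\ref{thm:garnett} and \ref{Q1}, $1/f(z)=O_P(1)$. The claim follows by polarization.

(ii) Let $v=u+d$. If $d=0$, set $f=G'_{uu}/(G'_{uu}+\ii)$. If $d\ge1$, set
\[
f=\frac{G'_{uv}}{\det(G'|_{\{u,v\}}+\ii)} .
\]
The inverse of $G'|_{\{u,v\}}+\ii$ has norm at most one, so in both cases $|f|\le\min\{1,|G'_{uv}|\}$. For $y\ge1$ we also have $|f(\ii y)|\ge|G'_{uv}(\ii y)|/4$. By Theorem~\ref{thm:garnett} and \ref{Q1}, it suffices to find, for each $\eps'>0$, constants $y\ge2L$ and $b>0$ such that
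\begin{equation}\label{eq:goal}
\liminf\PP\big(|G'_{uv}(\ii y)|\ge b\big)\ge1-\eps'.
\end{equation}

The eigenvalues of $D$ are $h(t)=\sin((K+1)t/2)/\sin(t/2)-1$, where $t$ ranges over the multiples of $2\pi/n$ in $(-\pi,\pi]$. Write $\langle\cdot\rangle$ for the average over these $t$. Since $K\to\infty$ and $K/n\to0$, the pair $(t,h)$ converges in law to $(t,\sin t'/\sin(t/2)-1)$, with $t,t'$ independent uniform angles. Moreover $|th|\le2\pi$. For fixed $y\ge1$ and large $m$ it follows that
\[
\frac{a_1}y\le\Big\langle\frac{h^2}{h^2+y^2}\Big\rangle\le\frac{a_2}y ,
\]
with absolute constants $a_1,a_2>0$. Write $\xi_u=(D-\ii y)^{-1}\one_u=\ii y^{-1}\one_u+\tilde\xi_u$. By Parseval's identity, $\|\tilde\xi_u\|^2\le a_2y^{-3}$. For $d\ge1$, the bound $\cos(dt)\ge1-d^2t^2/2$ gives
\begin{equation}\label{eq:clean}
-\im\xi_u(v)=\Big\langle\frac{h^2\cos(dt)}{y(h^2+y^2)}\Big\rangle\ge\frac{a_1}{y^2}-\frac{2\pi^2d^2}{y^3}.
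\end{equation}

Let $B=H'-D$. Its entries are bounded in modulus by those of the matrix $\bar B$ obtained by adding to $\diag(|V|)$ the adjacency matrices of all old edges and all new edges. Let $b_x$ be the row sums of $\bar B$. The vertex $u$ is uniform and independent of $\bar B$. If $\varphi_u$ is the translate by $u$ of a deterministic vector $\varphi$, the Cauchy--Schwarz inequality gives
\[
\EE\big[\,\|\bar B|\varphi_u|\|^2\ \big|\ \bar B\,\big]\le\|\varphi\|^2\,\frac1n\sum_xb_x^2 .
\]
The last average is tight, by \eqref{eq:degrees} and because $V$ has finite variance. The same estimate holds at $v$. Hence, with probability at least $1-\eps'/2$,
\[
\|B\one_u\|+\|B\one_v\|\le C,\qquad\|B\tilde\xi_u\|+\|B\tilde\xi_v\|\le Cy^{-3/2},
\]
where $C$ depends on $\eps'$ but not on $y$. Expanding the resolvent to second order, we get
\begin{align*}
G'_{uv}(\ii y)&=\xi_u(v)-\xi_u^TB\xi_v+(B\xi_u)^TG'(\ii y)B\xi_v\\
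&=\xi_u(v)+y^{-2}B_{uv}+O(y^{-5/2}).
\end{align*}
If $d=0$, this is $\ii y^{-1}+O(y^{-3/2})$. If $d\ge1$, then $B_{uv}=0$ with probability $1-o(1)$, because $p\to0$ and only $o_P(n)$ new edges are lattice edges. In that case we use \eqref{eq:clean}. In both cases, a large value of $y$ gives \eqref{eq:goal}. \qed

\begin{thebibliography}{99}

\bibitem{AAT} R.~Abou-Chacra, P.~W. Anderson, and D.~J. Thouless. A selfconsistent theory of localization. \emph{J. Phys. C}, 6:1734--1752, 1973.

\bibitem{AW} M.~Aizenman and S.~Warzel. Resonant delocalization for random Schr\"odinger operators on tree graphs. \emph{J. Eur. Math. Soc.}, 15:1167--1222, 2013.

\bibitem{AAE} I.~L. Aleiner, B.~L. Altshuler, and K.~B. Efetov. Localization and critical diffusion of quantum dipoles in two dimensions. \emph{Phys. Rev. Lett.}, 107:076401, 2011.

\bibitem{AIS} Y.~Alimohammadi, S.~Isik, and A.~Saberi. Local limits of small world networks. Preprint, 2025.

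\bibitem{AB} A.~Arras and C.~Bordenave. Existence of absolutely continuous spectrum for Galton--Watson random trees. \emph{Comm. Math. Phys.}, 403, 2023. arXiv:2105.10177.

\bibitem{BO} S.~Becker and I.~Oltman. Quantum percolation conjecture on regular trees. arXiv:2609.38017, 2026.

\bibitem{Bor} C.~Bordenave. Spectrum of random graphs. In \emph{Advanced topics in random matrices}, Panor. Synth\`eses 53. Soc. Math. France, 2017.

\bibitem{BCS} E.~Bordiga, G.~Cipolloni, and M.~Salvi. Sharp threshold for the emergence of absolutely continuous spectrum in Galton--Watson trees. arXiv:2612.26946, 2026.

\bibitem{BCHHK} P.~Bourgade, G.~Cipolloni, J.~Henheik, J.~Huang, and A.~Knowles. Bulk universality for Erd\H{o}s--R\'enyi graphs with diverging mean degree. arXiv:2612.28928, 2026.

\bibitem{DS} J.~Ding and C.~K. Smart. Localization near the edge for the Anderson Bernoulli model on the two dimensional lattice. \emph{Invent. Math.}, 219:467--506, 2020.

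\bibitem{GM} I.~Garc\'ia-Mata, J.~Martin, O.~Giraud, B.~Georgeot, R.~Dubertrand, and G.~Lemari\'e. Critical properties of the Anderson transition in random graphs: two-parameter scaling theory, Kosterlitz--Thouless type flow and many-body localization. arXiv:2209.04337, 2022.

\bibitem{Garnett} J.~B. Garnett. \emph{Bounded analytic functions}. Graduate Texts in Mathematics 236. Springer, revised first edition, 2007.

\bibitem{Klein} A.~Klein. Extended states in the Anderson model on the Bethe lattice. \emph{Adv. Math.}, 133:163--184, 1998.

\bibitem{Levitov} L.~S. Levitov. Delocalization of vibrational modes caused by electric dipole interaction. \emph{Phys. Rev. Lett.}, 64:547--550, 1990.

\bibitem{Li} J.~Li. Fourier decay, renewal theorem and spectral gaps for random walks on split semisimple Lie groups. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 55, 2022. arXiv:1811.06484.

\bibitem{Lloyd} P.~Lloyd. Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states. \emph{J. Phys. C}, 2:1717--1725, 1969.

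\bibitem{Mercat} C.~Mercat. Discrete Riemann surfaces and the Ising model. \emph{Comm. Math. Phys.}, 218:177--216, 2001.

\bibitem{MO} G.~Meunier and S.~O'Rourke. Limiting spectral distribution for the adjacency matrix of the Watts--Strogatz random graph. arXiv:2607.28817, 2026.

\bibitem{MBJ} A.~Mishra, J.~N. Bandyopadhyay, and S.~Jalan. Multifractal analysis of eigenvectors of small-world networks. \emph{Chaos Solitons Fractals}, 144, 2021. arXiv:2010.09024.

\bibitem{MRJ} A.~Mishra, T.~Raghav, and S.~Jalan. Eigenvalue ratio statistics of complex networks: disorder versus randomness. \emph{Phys. Rev. E}, 105, 2022.

\bibitem{OAI} OpenAI. Fixed-energy universality for weak Anderson disorder on random regular graphs. Preprint, \url{github.com/openai/math}, 2026.

\bibitem{SFB} M.~I. Stockman, S.~V. Faleev, and D.~J. Bergman. Localization versus delocalization of surface plasmons in nanosystems: can one state have both characteristics? \emph{Phys. Rev. Lett.}, 87:167401, 2001.

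\bibitem{WS} D.~J. Watts and S.~H. Strogatz. Collective dynamics of `small-world' networks. \emph{Nature}, 393:440--442, 1998.

\bibitem{ZX} C.-P. Zhu and S.-J. Xiong. Localization-delocalization transition of electron states in a disordered quantum small-world network. \emph{Phys. Rev. B}, 62:14780, 2000.

\end{thebibliography}

\end{document}
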